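# The Best Approximation Rates of Fuzzy Systems over All Kernel Shapes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study fuzzy systems with $d$ inputs and $k$ rules whose if-part sets are translates of one nonnegative kernel at a common scale. The kernel is chosen before the target. The centers, the consequents and the logarithm of the scale are bounded by a fixed power of $k$. On the Hölder ball of order $s$, no kernel gives a worst-case uniform error of smaller order than $(k\log k)^{-s/d}$, and a unimodal kernel attains this order if the power is large enough. In $L^p$, with $1\le p<\infty$ and $d\ge2$, the best order is $k^{-s/(d-1)}$. It is attained by an explicit kernel, which is not unimodal.

## 1. Introduction

A fuzzy system turns a finite list of IF–THEN rules into an input–output map. Since rules can come from experts or from data, such systems are widely used in control, identification and pattern recognition. In each case the map should be close to an unknown function, so design is a problem of approximation. Universal approximation and error bounds for particular constructions are well established (see [2, 3, 4]).

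The role of the membership functions is less clear. Mitaim and Kosko [5] asked which shape of if-part sets approximates best, and compared candidates by simulation. If-part sets generated by translating and scaling one kernel were studied in [6, 7] and by Long [1]. For one input and $k$ random samples, [1] gives the estimate $O((\log k/k)^{\alpha/(2+2\alpha)})$ on generalized Lipschitz classes. That paper also asks whether fuzzy systems have an advantage over the classical methods, raises the problem of optimal rates, and leaves several inputs for later work. These questions call for a lower bound that holds for all kernels at once.

We determine the best worst-case rate that a nonnegative kernel can give on the Hölder ball of order $s>0$ in $d$ variables. The centers, consequents and common scale may be tuned to the target. We require only that the centers, the consequents and the logarithm of the scale be bounded by $k^A$, with $A$ fixed.

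1. In the uniform norm, no kernel beats the order $(k\log k)^{-s/d}$. For large $A$, a unimodal kernel attains it.
2. In $L^p$, with $1\le p<\infty$ and $d\ge2$, the best order is $k^{-s/(d-1)}$. One explicit kernel attains it for all $s,d,p$, with centers in the domain and bounded consequents.

Linear methods with $k$ basis functions, and methods whose $k$ parameters depend continuously on the target, have order at best $k^{-s/d}$ [8]. Thus the best kernel gains exactly the factor $(\log k)^{s/d}$ uniformly, and exactly one input variable in the mean.

The main result is the uniform lower bound. Bounds of this order are known for networks with special activation functions [9], where sign patterns can be counted by Warren's theorem [10]. For arbitrary activation functions, Maiorov and Pinkus [11] showed that the exponent can improve. Maiorov [12] obtained an $L^2$ lower bound for unnormalized sums of translates of an arbitrary kernel on the torus, but the second result above shows that defuzzification destroys such a bound. Our proof uses the positivity of the kernel and the fact that a uniform estimate holds on whole cubes. It needs no smoothness, decay or algebraic structure of the kernel, and no completeness constant for the rule base.

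Section 2 gives notation and known facts. Approximation in the mean is treated in Section 3, and the uniform rates are proved in Section 4. Section 5 contains examples and Section 6 concludes.

## 2. Preliminaries

Let $U=[0,1]^d$, and let $\|\cdot\|_p$ be the norm of $L^p(U)$. Write $s=m+\beta$ with an integer $m\ge0$ and $0<\beta\le1$. The Hölder ball $\mathcal H^s$ consists of the functions on $U$ whose derivatives of order at most $m$ are bounded by $1$, and whose derivatives of order $m$ are $\beta$-Hölder with constant $1$.

With singleton fuzzifier, product inference and center-average defuzzifier, $k$ rules with membership functions $\mu_{ia}$ and consequents $y_i$ define

$$F(x)=\frac{\sum_{i=1}^k y_i\prod_{a=1}^d\mu_{ia}(x_a)}{\sum_{i=1}^k\prod_{a=1}^d\mu_{ia}(x_a)}.\tag{1}$$

The $\mu_{ia}$ are nonnegative and measurable. Denominators are always assumed positive almost everywhere on $U$. A common factor cancels, so we do not insist that $\mu_{ia}\le1$.

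**Definition 1.** A *kernel* is an integrable function $\chi:\mathbb R\to[0,\infty)$ with positive integral. A *kernel system* with centers $\xi_i\in\mathbb R^d$ and scale $\sigma>0$ is a system (1) with $\mu_{ia}(x)=\chi((x-\xi_{ia})/\sigma)$.

**Definition 2.** Fix $A\ge1$. A kernel system with at most $k$ rules is *admissible* if

$$|\xi_{ia}|\le k^A,\qquad |y_i|\le k^A,\qquad|\log\sigma|\le k^A.\tag{2}$$

We put $E_k(\chi)_p=\sup_{f\in\mathcal H^s}\inf_F\|F-f\|_p$, where $F$ runs over the admissible systems with kernel $\chi$.

The letter $C$ denotes positive constants depending only on $s,d,A,p$. Rates are asserted for all $k$ above a threshold that depends only on the same quantities.

A *prism* in $\mathbb R^d$ is an intersection of at most $2d$ closed half-spaces. A hyperplane *crosses* a set if the set has points strictly on both sides of it. We use three known facts.

**(F1)** Any $N$ real polynomials of degree at most $D$ in $m\le N$ variables realize at most $(50DN/m)^m$ sign vectors in $\{-,0,+\}^N$ (see [10] and [13, Chapter 6]).

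**(F2)** Given a random affine function on $\mathbb R^d$ and $0<\kappa\le1/2$, there are at most $C\kappa^{-2}$ hyperplanes with the following property. On any prism crossed by none of them, the function takes both signs with probability at most $\kappa$. This is the $\varepsilon$-net theorem [14] for a semialgebraic family of bounded complexity (see [13, Chapter 10]).

**(F3)** Fix an integer $r\ge s+1$. Let $B_{\ell,g}$ be the B-splines of order $r$ with knots $2^{-\ell}\mathbb Z$ that do not vanish identically on $(0,1)$. There are $2^\ell+r-1$ of them. They are nonnegative, sum to $1$ on $[0,1]$, and are $C2^\ell$-Lipschitz. Their tensor products span spaces that increase with $\ell$, and the coefficients of a spline are at most $C$ times its uniform norm. There are linear operators $S_\ell$ from $C(U)$ into these spaces, of norm at most $C$, with $\|f-S_\ell f\|_\infty\le C2^{-\ell s}$ for $f\in\mathcal H^s$ (see [15]).

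Both lower bounds use the same test functions. Divide $U$ into $N=n^d$ equal cubes with centers $\bar x_g$, and put $Q_g(\rho)=\bar x_g+[-\rho,\rho]^d$. Sums of disjoint smooth bumps give, for each $\varepsilon\in\{-1,1\}^N$, a function $f_\varepsilon\in\mathcal H^s$ with

$$f_\varepsilon=\varepsilon_g\delta\ \text{ on }Q_g(1/(4n)),\qquad\delta=C^{-1}n^{-s}\le1.\tag{3}$$

We also recall that a Hamming ball of radius $N/5$ in $\{-1,1\}^N$ has at most $2^{0.73N}$ points.

## 3. Approximation property

In this section we show that, in the mean, one kernel can imitate all membership functions. Define

$$\chi_*(u)=\exp\big(-|u|-2^l\min\{v,\,2^l(1-v)\}\big),$$

where $l=\lfloor|u|\rfloor$ and $v$ is the fractional part of $2^{l^2}|u|$. This kernel is even, positive and continuous, with $\chi_*(0)=1$ and $\chi_*(u)\le e^{-|u|}$.

The next lemma stores a function in the binary digits of a center. The use of digits is borrowed from bit extraction in deep networks [16]. Here a single division reads them.

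**Lemma 1.** *Let $\Theta\ge1$, let $\theta:[0,1]\to[0,\Theta]$ have modulus of continuity $\omega$, and let $\Theta\sqrt\sigma\le1$. There is $\xi\in[0,1]$ such that*

$$\left|\log\frac{\chi_*((x-\xi)/\sigma)}{\chi_*(x/\sigma)}-\theta(x)\right|\le\omega(\sigma)+2\Theta\sqrt\sigma$$

*for all $x\in[0,1]$ outside a set of measure at most $6\Theta\sqrt\sigma$.*

**Proof.** Put $l_0=\lceil\sigma^{-1/2}\rceil$, so that $2^{-l_0}\le\sqrt\sigma$. Define

$$\alpha=\sum_{l_0\le l\le1/\sigma}\lfloor2^{l+1}\theta(l\sigma)\rfloor\,2^{-(l+1)^2},\qquad\xi=\sigma\alpha.$$

Then $0\le\alpha\le\Theta\sqrt\sigma$. Fix $l$ in the range of summation and multiply $\alpha$ by $2^{l^2}$. The terms before the $l$-th become integers, and those after it sum to at most $\Theta2^{-3l-1}$. Hence $2^{l^2}\alpha$ is congruent modulo $1$ to a number $\beta_l\ge0$ with

$$|2^l\beta_l-\theta(l\sigma)|\le\Theta2^{-l}.$$

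Suppose that $l+\alpha\le u<l+1$, and that the fractional part $v$ of $2^{l^2}u$ satisfies $\beta_l\le v\le1-2^{-l}$. Then the fractional part of $2^{l^2}(u-\alpha)$ is $v-\beta_l$, and

$$\log\chi_*(u-\alpha)-\log\chi_*(u)=\alpha+2^l\beta_l.$$

This gives the estimate at $x=\sigma u$. The excluded part of $[l,l+1)$ has measure at most $\alpha+\beta_l+2^{-l}\le4\Theta\sqrt\sigma$. There are at most $1/\sigma$ values of $l$, and the remaining points $x<l_0\sigma$ have measure at most $2\sqrt\sigma$. ∎

**Theorem 2.** *Let $G$ be any system (1), and let $1\le p<\infty$. There are kernel systems $F_\sigma$ with kernel $\chi_*$, scale $\sigma$, centers in $U$, and the same number of rules and the same consequents as $G$, such that $\|F_\sigma-G\|_p\to0$ as $\sigma\to0$.*

**Proof.** All systems with these consequents are bounded by $\max|y_i|$, so convergence in measure suffices. Approximating the $\mu_{ia}$ almost everywhere, we may assume that they are positive and continuous. After multiplying them by a common constant, we may assume $\mu_{ia}\ge1$.

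Choose $\xi_{ia}$ by Lemma 1 with $\theta=\log\mu_{ia}$. Divide the numerator and denominator of $F_\sigma$ by $\prod_a\chi_*(x_a/\sigma)$. They then converge in measure to those of $G$. ∎

So, if arbitrarily small scales are allowed, $\chi_*$ is a best shape in the mean for every target and every number of rules. We now find the rate. The lower bound below is the sign-rank argument of Alon, Frankl and Rödl, which Malykhin [17] applied to sums of tensor products. Qualitative limitations of bounded rule bases are surveyed in [4].

**Theorem 3.** *Let $d\ge2$ and $1\le p<\infty$. For every kernel $\chi$,*

$$E_k(\chi)_p\ge C^{-1}k^{-s/(d-1)},\qquad\text{while}\qquad E_k(\chi_*)_p\le Ck^{-s/(d-1)}.$$

*The lower bound holds even if all systems (1) are allowed. The upper bound needs only centers in $U$ and two fixed consequent values.*

**Proof.** Let $f\in\mathcal H^s$, and apply $S_\ell$ in the variables $x'=(x_2,\dots,x_d)$. This gives $\sum_g\alpha_g(x_1)B_g(x')$, where the $B_g$ are tensor-product B-splines, with error at most $C2^{-\ell s}$. The functions $\alpha_g$ are bounded by a constant $C_0$ and are uniformly Hölder of order $\min(s,1)$.

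For each $g$, take two rules with firing strengths $(C_0\pm\alpha_g(x_1))B_g(x')$ and consequents $\pm C_0$. The denominator is $2C_0$, and the system equals $\sum_g\alpha_gB_g$. We take the largest $\ell$ with $2(2^\ell+r-1)^{d-1}\le k$.

Replace every membership function $\mu$ by $1+k^{s+2}\mu$. This changes the system by $O(k^{-s-1})$. Now apply Lemma 1 to the logarithms of these functions, with $\sigma=e^{-k}$ and $\Theta=O(\log k)$. The relative errors and the total measure of the exceptional sets are exponentially small in $k$. Dividing as in Theorem 2 gives the upper bound.

For the lower bound, suppose that each $f_\varepsilon$ has a system (1) with $\|F-f_\varepsilon\|_1<2^{-d}\delta/5$. Average over $t\in[-1/(4n),1/(4n)]^d$. By (3), there is a $t$ for which the numerator of $F$ has sign $\varepsilon_g$ at $\bar x_g+t$ for all but at most $N/5$ indices $g$.

These $N$ values of the numerator are fixed polynomials of degree $d+1$ in $m=k(dn+1)$ variables, namely the consequents and $n$ values of each $\mu_{ia}$. If $m\le N$, then (F1) gives

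$$2^N\le(50(d+1)N/m)^m\,2^{0.73N}.$$

This fails when $n=\lceil Ck^{1/(d-1)}\rceil$ with $C$ large. Since $\|\cdot\|_p\ge\|\cdot\|_1$, the theorem follows. ∎

## 4. The uniform approximation rates of fuzzy systems

By Theorem 2, nearly identical centers can produce completely different systems. A lower bound therefore cannot come from rounding the parameters alone. We use two further tools.

1. We average the systems against a positive function $h$ adapted to the distribution of their parameters (Lemmas 4 and 5). Averaging preserves a sign that is constant on a cube.
2. We show that, after this averaging, most comparisons between firing strengths are decided by linear inequalities in the parameters, whatever the kernel is (Lemma 6).

The first lemma is a quantitative form of the cylindrical decomposition of an arrangement. We write $\partial\Psi$ for the subdifferential of a convex function $\Psi$.

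**Lemma 4.** *Let $L\ge1$ hyperplanes in $\mathbb R^d$ be given. There are $\gamma\in[(2L)^{-C},1]$ and a finite sum $\Psi=\sum_m|A_m|$, with affine $A_m$, having the following properties.*

*(i) The gradients $\nabla A_m$ span $\mathbb R^d$, and $\sum_m|\nabla A_m|\le1$.*

*(ii) For each closed ball $B$ of radius $\gamma$, the set $\Omega(B)=\{\lambda:\partial\Psi(\lambda)\cap B\ne\emptyset\}$ lies in a prism crossed by none of the hyperplanes.*

**Proof.** We use induction on $d$, starting from $\Psi=0$ and $\gamma=1$ in dimension zero.

With positive probability, a random unit vector has inner product at least $1/(CL)$ in absolute value with all $L$ unit normals. Take such a vector as the first coordinate axis, and write $\lambda=(\lambda_1,\lambda')$. The hyperplanes are then graphs $\lambda_1=a_l(\lambda')$ with $|(1,-\nabla a_l)|\le CL$.

Apply the induction hypothesis in $\mathbb R^{d-1}$ to the hyperplanes $\{a_l=a_m\}$ for which $a_l-a_m$ is nonconstant. If $d>1$ and there are none, use any one hyperplane. We obtain $\Psi'$ and $\gamma'$. Put

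$$\Psi(\lambda)=\tfrac12\Psi'(\lambda')+\theta\sum_{l=1}^L|\lambda_1-a_l(\lambda')|,\qquad\gamma=\theta/2,$$

where $\theta$ is defined by $\theta\sum_l|(1,-\nabla a_l)|=\gamma'/4$. Property (i) and the bounds on $\gamma$ follow.

Let $B$ have center $(b_1,b')$, and let $\zeta\in\partial\Psi(\lambda)\cap B$. Then $\partial\Psi'(\lambda')$ contains a point within $2(\gamma+\gamma'/4)\le\gamma'$ of $2b'$. Hence $\lambda'$ lies in a prism $P'$, depending only on $B$, on which no difference $a_l-a_m$ changes sign. Renumber so that $a_1\le\dots\le a_L$ on $P'$.

If $\lambda_1>a_m(\lambda')$, then $\zeta_1\ge\theta(2m-L)$. If $\lambda_1<a_m(\lambda')$, then $\zeta_1\le\theta(2m-L-2)$. Since $B$ has diameter $\theta$, these two cases cannot both occur on $\Omega(B)$ for the same $m$.

Let $m$ be the largest index for which the first case occurs, or $m=0$ if there is none. With $a_0=-\infty$ and $a_{L+1}=+\infty$, the required prism is

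$$\{\lambda:\lambda'\in P',\ a_m(\lambda')\le\lambda_1\le a_{m+1}(\lambda')\}.\qquad∎$$

From now on, $\phi(x)=\max\{-\frac12,\min\{\frac12,x\}\}$ for $-\infty\le x\le\infty$.

**Lemma 5.** *There is $C_*=C_*(d)\ge1$ with the following property. Let $0<\kappa\le1/2$ and $\rho>0$. Let $(v,c)\in\mathbb R^d\times\mathbb R$ be a random vector with finitely many values and $|v|\le\kappa^{C_*}\rho$. Then there are a bounded measurable function $h\ge0$ with positive integral, supported in $|\zeta|\le\rho$, and a measurable vector field $\lambda(\zeta)$, such that*

$$\mathbb E\left|\phi\Big(c+\log\frac{h(\zeta-v)}{h(\zeta)}\Big)-\phi\big(c+\lambda(\zeta)\cdot v\big)\right|\le\kappa\quad\text{whenever }h(\zeta)>0.\tag{4}$$

**Proof.** By scaling, assume $\rho=1$. Let $\vartheta$ be uniform on $[-\frac12,\frac12]$ and independent of $(v,c)$. Apply (F2) to the random function $\lambda\mapsto c+\lambda\cdot v-\vartheta$. Apply Lemma 4 to the resulting hyperplanes, adding one if there are none. For a suitable $C_*$ we have $\gamma\ge\kappa^{C_*}$.

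Let $H(\zeta)=\sup_\lambda(\lambda\cdot\zeta-\Psi(\lambda))$ be the Legendre transform of $\Psi$. It is finite exactly on the polytope $Z=\sum_m[-\nabla A_m,\nabla A_m]$, which has interior points and lies in the unit ball. On $Z$ it is a maximum of finitely many affine functions. Moreover, $\lambda\in\partial H(\zeta)$ if and only if $\zeta\in\partial\Psi(\lambda)$.

Put $h=e^{-H}$. For $\zeta\in Z$, let $\lambda(\zeta)\in\partial H(\zeta)$ be the gradient of the first affine function that attains the maximum. Put $\lambda=0$ outside $Z$.

Fix $\zeta\in Z$, and let $P$ be the prism of Lemma 4 for the ball centered at $\zeta$. It contains $\partial H(\zeta')$ whenever $|\zeta'-\zeta|\le\gamma$. We claim that both terms in (4) lie between the infimum and the supremum of $\phi(c+\lambda\cdot v)$ over $\lambda\in P$.

This is clear for the second term. If $\zeta-v\in Z$, it follows for the first term from

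$$\lambda(\zeta-v)\cdot v\le H(\zeta)-H(\zeta-v)\le\lambda(\zeta)\cdot v.$$

Otherwise the first term equals $-\frac12$. The segment from $\zeta$ to $\zeta-v$ then leaves $Z$ at a point $\zeta'$ where $Z$ has an outer normal $\mathbf n$ with $\mathbf n\cdot v<0$. The prism contains $\lambda(\zeta')+T\mathbf n$ for all $T\ge0$, so the infimum is also $-\frac12$. This proves the claim.

Given $(v,c)$, the difference between that supremum and infimum is the probability that $c+\lambda\cdot v-\vartheta$ takes both signs on $P$. By (F2), its expectation is at most $\kappa$. ∎

**Lemma 6.** *Let $q=(t,\omega)\in\mathbb R^d\times\mathbb R$ be a random vector with finitely many values and $|t|\le\kappa\rho$. Let $q'=(t',\omega')$ be an independent copy, and put $(v,c)=q'-q$. Suppose that $h$ and $\lambda(\cdot)$ have the properties in the conclusion of Lemma 5. For a positive, locally integrable function $K$ on $\mathbb R^d$, put*

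$$V(x)=\int K(x+\zeta)h(\zeta)\,d\zeta,\qquad G_u(q)=\omega+\log V(u+t),$$

$$\Delta(u)=\mathbb E_q\inf_{\lambda\in\mathbb R^d}\mathbb E_{q'}\big|\phi(G_u(q')-G_u(q))-\phi(c+\lambda\cdot v)\big|^2.$$

*Then the average of $\Delta$ over any cube $Q$ of side $2\rho$ is at most $C\kappa$.*

**Proof.** First fix $u,q,q'$, and put

$$g(z)=e^\omega h(z-u-t),\qquad g'(z)=e^{\omega'}h(z-u-t').$$

Let $P$ and $P'$ be the probability measures with densities proportional to $Kg$ and $Kg'$. Put $R=\log(g'/g)$ and $\bar R=G_u(q')-G_u(q)$.

Where $g>0$ we have $dP'=e^{R-\bar R}dP$, and where $g=0<g'$ we have $R=+\infty$. Thus $(\phi(R)-\phi(\bar R))(dP'-dP)$ is a nonnegative measure. Since $|e^x-1|\ge\frac12\min(|x|,1)$, it follows that

$$\frac12\int|\phi(R)-\phi(\bar R)|^2\,dP\le\int\phi(R)\,dP'-\int\phi(R)\,dP.\tag{5}$$

Now let $u$ be uniform on $Q$ and independent of $q,q'$. Draw $z$ from $P$, and put $\zeta=z-u-t$. Then

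$$R=c+\log\frac{h(\zeta-v)}{h(\zeta)}.$$

Given $(u,q,q')$, the law of $\zeta$ is $\pi_{u+t}$, where $\pi_x$ has density $K(x+\zeta)h(\zeta)/V(x)$. Let $\bar\pi$ be the average of $\pi_x$ over $x\in Q$. The cubes $Q$ and $Q+t$ differ in a proportion at most $C\kappa$ of their volume. Therefore the joint law of $(q,q',\zeta)$ is within $C\kappa$, in total variation, of the law under which $\zeta$ has distribution $\bar\pi$ and is independent of $(q,q')$.

Under the latter law, (4) applies. Also $\phi(c+\lambda(\zeta)\cdot v)$ has mean zero, because $(v,c)$ is symmetric and $\phi$ is odd. Returning to the true law, we obtain

$$\mathbb E|\phi(R)-\phi(c+\lambda(\zeta)\cdot v)|\le C\kappa,\qquad|\mathbb E\phi(R)|\le C\kappa.\tag{6}$$

Interchanging $q$ and $q'$ interchanges $P$ and $P'$ and changes the sign of $R$. So the right side of (5) has expectation $-2\mathbb E\phi(R)\le C\kappa$. Together with (6), this gives

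$$\mathbb E|\phi(\bar R)-\phi(c+\lambda(\zeta)\cdot v)|^2\le C\kappa.$$

Given $(u,q)$, the variables $\zeta$ and $q'$ are independent. Replacing $\lambda(\zeta)$ by the infimum over $\lambda$, inside $\mathbb E_q$ and outside $\mathbb E_{q'}$, can therefore only decrease this expectation. ∎

We prove the lower bound for a class larger than that of Definition 2. It allows arbitrary rule weights, several shapes, and firing strengths that are not products.

**Theorem 7.** *Let $d\ge1$. Let $\mathcal K$ be any set of at most $k^A$ nonnegative, locally integrable functions on $\mathbb R^d$. There is $f\in\mathcal H^s$ such that*

$$\|F-f\|_\infty\ge C^{-1}(k\log k)^{-s/d}$$

*for every system*

$$F(x)=\frac{\sum_iw_iy_iK_i((x-\xi_i)/\sigma)}{\sum_iw_iK_i((x-\xi_i)/\sigma)}\tag{7}$$

*with at most $k$ rules, $K_i\in\mathcal K$, $w_i>0$, and parameters satisfying (2). The constant does not depend on $\mathcal K$.*

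**Proof.** Let $n\le k^2$, and suppose that every $f_\varepsilon$ in (3) is within $\delta/2$ of a system (7). We show that $N\le Ck\log k$. The theorem then follows by taking the least $n$ that violates this inequality.

By splitting weights, we may assume that each system has exactly $k$ rules. Put

$$\rho=\frac1{16n},\qquad\tau=\frac1{\lceil100k^{A+1}/\delta\rceil},\qquad\kappa=(\tau/k)^{20},\qquad\eta=\frac{\kappa^{C_*}\rho}4.$$

These numbers, and $\delta$, are all at least $k^{-C}$.

*Step 1: a large family with the same coarse data.* In each system, round the consequents to multiples of $\delta/4$. This changes $F$ by at most $\delta/4$. Choose $\tilde\sigma$ so that $\log\tilde\sigma$ is the multiple of $\rho/2$ nearest to $\log\sigma$, and replace $F(x)$ by $F(x\sigma/\tilde\sigma)$. The new system has scale $\tilde\sigma$ and center coordinates at most $2k^A$ in absolute value. It satisfies $\varepsilon_gF\ge\delta/4$ almost everywhere on $Q_g(3\rho)$.

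Write its centers as $\xi_i^0-t_i$, with $\xi_i^0\in(\eta/d)\mathbb Z^d$ and $|t_i|\le\eta$. The scale $\tilde\sigma$ and the data $(K_i,y_i,\xi_i^0)_{i\le k}$ have at most $k^{Ck}$ possible values. Hence they are the same for all $\varepsilon$ in a set $\mathcal A$ with

$$|\mathcal A|\ge2^Nk^{-Ck}.\tag{8}$$

Absorb $\tilde\sigma$ and $\xi_i^0$ into $K_i$. For $\varepsilon\in\mathcal A$, rule $i$ now has firing strength $e^{\omega_i}K_i(x+t_i)$, where $\omega_i=\log w_i$. Only the vectors $p_i=(t_i,\omega_i)$ depend on $\varepsilon$. We give $\mathcal A$ the uniform probability.

*Step 2: averaging.* Put $q_{ij}=p_i-p_j$, and let $q_{ij}'$ be an independent copy. Apply Lemma 5 to $q_{ij}'-q_{ij}$, with $(i,j)$ chosen uniformly at random. The resulting $h$ satisfies (4) for each fixed pair $(i,j)$, with $k^2\kappa$ in place of $\kappa$.

Let $V_i(x)=\int K_i(x+\zeta)h(\zeta)\,d\zeta$. Multiply the inequality $\varepsilon_gF\ge\delta/4$ by the denominator of $F$ and integrate against $h$. We get

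$$\sum_i(\varepsilon_gy_i-\delta/8)\,e^{\omega_i}V_i(x+t_i)>0\qquad(x\in Q_g(2\rho),\ \varepsilon\in\mathcal A).\tag{9}$$

The $V_i$ are continuous and $\mathcal A$ is finite. So (9) survives the addition of a small constant to every $K_i$, and we may assume $K_i>0$. Define

$$X_{ij}(u)=\omega_i-\omega_j+\log V_i(u+t_i-t_j)-\log V_j(u).$$

This is the logarithm of the ratio of the averaged strengths of rules $i$ and $j$ at $x=u-t_j$. It depends on $\varepsilon$ only through $q_{ij}$. Since $X_{jj}=0$, (9) gives

$$\varepsilon_g\sum_iy_ie^{X_{ij}(u)}>\delta/8\qquad(u\in Q_g(\rho),\ 1\le j\le k).\tag{10}$$

Let $\Delta_{ij}$ be the function of Lemma 6 for $K_i$ and $q_{ij}$. Its average over $Q_g(\rho)$ is at most $Ck^2\kappa$.

*Step 3: linear tests on one cube.* Fix $g$. Say that $u$ *catches* $\varepsilon$ if there is a $j$ with $X_{ij}(u)\le0$ for all $i$.

For each $\varepsilon$, some rule $j$ has the largest averaged strength on a proportion at least $1/k$ of $Q_g(\rho)$. Translating this set by $t_j$ shows that a proportion at least $1/(2k)$ of the points $u\in Q_g(\rho)$ catch $\varepsilon$. Thus $10k$ independent uniform points all miss $\varepsilon$ with probability at most $e^{-5}$.

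By Markov's inequality, we can fix a set $Y_g\subset Q_g(\rho)$ of at most $10k$ points with two properties:

- the proportion of $\varepsilon\in\mathcal A$ caught by no point of $Y_g$ is at most $3e^{-5}$;
- $\Delta_{ij}(u)\le\kappa_1:=Ck^5\kappa$ for all $i,j$ and all $u\in Y_g$.

Fix $u\in Y_g$, a pair $(i,j)$ and a threshold $b\in\tau\mathbb Z\cap[-1/\tau,\tau]$. Write $X=X_{ij}(u)$ and $\beta=\sqrt{\kappa_1}/\tau$. We construct a set $\Pi\subset\mathbb R^{d+1}$, defined by one affine inequality, such that

$$X>b\ \Longrightarrow\ q_{ij}\in\Pi\ \Longrightarrow\ X>b-\tau\tag{11}$$

holds outside an event of probability at most $9\beta$.

If $\mathbb P(X>b)<\beta$, take $\Pi=\emptyset$. Otherwise let $b^*$ be the least number with $\mathbb P(b<X\le b^*)\ge\beta$. Then $\mathbb P(b<X<b^*)<\beta$. Since $\Delta_{ij}(u)\le\kappa_1$, there are a value $q$ of $q_{ij}$ with $b<X(q)\le b^*$ and a vector $\lambda$ such that

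$$\mathbb E_{q'}\big|\phi(X(q')-X(q))-\phi((\lambda,1)\cdot(q'-q))\big|^2\le2\kappa_1/\beta.$$

Put $\Pi=\{q':(\lambda,1)\cdot(q'-q)\ge-\tau/2\}$. The two values of $\phi$ differ by at least $\tau/2$ if $X(q')\ge b^*$ and $q'\notin\Pi$. They also do so if $X(q')\le b-\tau$ and $q'\in\Pi$. Hence (11) fails with probability at most $\beta+8\kappa_1/(\beta\tau^2)=9\beta$.

There are at most $20k^3\tau^{-2}$ such tests for the cube $g$. Call $\varepsilon$ *good for $g$* if a point of $Y_g$ catches it and (11) holds for all these tests. By the choice of $\kappa$, the probability of not being good is at most

$$3e^{-5}+180k^3\tau^{-3}\sqrt{\kappa_1}\le3e^{-5}+Ck^{-4}\le1/20.\tag{12}$$

*Step 4: counting.* Suppose that $\varepsilon$ and $\varepsilon'$ are good for $g$ and give the same answer to every test $q_{ij}\in\Pi$ of that cube. We claim that $\varepsilon_g=\varepsilon_g'$.

Choose $u\in Y_g$ and $j$ such that the numbers $X_i=X_{ij}(u)$ belonging to $\varepsilon$ are all nonpositive. Let $X_i'$ be the corresponding numbers for $\varepsilon'$. By (11), if one of $X_i,X_i'$ exceeds a threshold $b$, then the other exceeds $b-\tau$. It follows that $X_i'\le\tau$. It also follows that either $|X_i-X_i'|\le2\tau$, or both numbers are at most $-1/\tau$. In both cases $|e^{X_i}-e^{X_i'}|\le6\tau$. The rounded consequents are at most $2k^A$ in absolute value, so

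$$\Big|\sum_iy_ie^{X_i}-\sum_iy_ie^{X_i'}\Big|\le12k^{A+1}\tau<\delta/4.$$

Together with (10), this proves the claim.

By (12), at least half of the elements of $\mathcal A$ are good for all but at most $N/10$ cubes. Two such elements that agree on all tests of all cubes differ in at most $N/5$ coordinates.

In total there are at most $k^C$ tests, and each is an affine inequality in the $(d+1)k$ coordinates of $p_1,\dots,p_k$. By (F1), they have at most $k^{Ck}$ joint outcomes. Hence $|\mathcal A|/2\le k^{Ck}2^{0.73N}$. With (8), this gives $N\le Ck\log k$. ∎

The logarithm in Theorem 7 cannot be removed. The construction below combines the multilevel quantization of Kolmogorov and Tikhomirov [18] with a table of short patterns, a device used for deep networks by Yarotsky [19].

**Theorem 8.** *For all $s>0$ and $d\ge1$ there are $A_0$ and an even continuous kernel $\chi$, strictly decreasing on $[0,\infty)$ with $\chi(0)=1$, such that for $A\ge A_0$,*

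$$E_k(\chi)_\infty\le C(k\log k)^{-s/d}.$$

**Proof.** Constants in this proof depend only on $s$ and $d$. Let $f\in\mathcal H^s$ and $P_{-1}=0$. Obtain $P_\ell-P_{\ell-1}$ by rounding the B-spline coefficients of $S_\ell f-P_{\ell-1}$ to multiples of $2^{-\ell s}$. By (F3), $\|f-P_\ell\|_\infty\le C2^{-\ell s}$, and the rounded coefficients are $2^{-\ell s}$ times integers bounded by a constant $M\ge1$.

Let $\mathcal D_J$ consist of the functions

$$\sum_{a=0}^{\ell}m_aB_{\ell,g+a},\qquad\ell\le J,\quad m_a\in\mathbb Z,\quad|m_a|\le M,$$

where terms with an index out of range are omitted. This set contains zero and all the single B-splines of levels up to $J$. Group the coefficients of $P_\ell-P_{\ell-1}$ into blocks of length $\ell+1$ along the first axis. For $1\le j\le J$, this writes $P_j$ as a sum of at most $C_12^{jd}/j$ terms

$$\alpha\prod_{a=1}^d\psi^{(a)}(x_a),\qquad|\alpha|\le1,\quad\psi^{(a)}\in\mathcal D_J.\tag{13}$$

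Enumerate $\mathcal D_J$ as $\psi_1,\psi_2,\dots$, and define $\Phi_J(2\nu+x)=\psi_\nu(x)$ for $x\in[0,1]$. Let $\Phi_J$ vanish outside $(1,2|\mathcal D_J|+2)$, and interpolate linearly in the gaps. Choose a constant $b\ge\max(3,s)$ so that $|\mathcal D_J|$, $|\Phi_J|$ and $|\Phi_J'|$ are at most $T_J=2^{bJ}$ for all $J\ge1$. Put

$$\chi(u)=e^{-|u|}\Big(1+\sum_{J=1,2,4,8,\dots}T_J^{-5}\Phi_J(T_J^3|u|)\Big).$$

The $J$-th summand is supported in $T_J^{-3}\le|u|\le4T_J^{-2}$, and these ranges are disjoint. It is bounded by $T_J^{-4}$ and its derivative by $1/8$. So $\chi$ has the stated shape.

Given $k$, take the largest $j$ with $2^dC_12^{jd}/j\le k$, so that $2^{jd}\asymp k\log k$. Let $J$ be the power of two with $j\le J<2j$. Put $T=T_J$, $\theta=T^{-5}$ and $\sigma=T^3$. On $U$, a rule with center $-2(\nu_1,\dots,\nu_d)$ has firing strength

$$e^{-(x_1+\dots+x_d)/\sigma}\;w\prod_a(1+\theta\psi_{\nu_a}(x_a)),$$

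where the constant $w\in[e^{-d},1]$ is determined by the center. The first factor is common to all rules and cancels. The identity

$$\prod_a\psi^{(a)}(x_a)=\theta^{-d}\sum_{S\subset\{1,\dots,d\}}(-1)^{d-|S|}\prod_{a\in S}(1+\theta\psi^{(a)}(x_a))$$

assigns $2^d$ rules to each term (13), with the zero function used for $a\notin S$.

Let $W\le k$ be the sum of $w$ over all these rules, and give them the consequents $(-1)^{d-|S|}\alpha W\theta^{-d}/w$. The numerator is then $WP_j$, and the denominator is $W(1+O(T^{-4}))$. Hence

$$\|F-f\|_\infty\le C2^{-js}\le C(k\log k)^{-s/d}.$$

Since $T\le k^C$, the system is admissible when $A$ is large enough. ∎

Theorems 3, 7 and 8 give the optimal rates.

**Corollary 9.** *Let $s>0$ and $A\ge A_0(s,d)$. With the infimum taken over all kernels,*

$$\inf_\chi E_k(\chi)_p\asymp\begin{cases}(k\log k)^{-s/d},&p=\infty,\ d\ge1,\\ k^{-s/(d-1)},&1\le p<\infty,\ d\ge2.\end{cases}$$

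## 5. Examples

**Example 1.** In the systems of [1], the centers are sample points, $y_i=f(\xi_i)$, and the scale $\sigma_k$ is prescribed. Absorb $\sigma_k$ into the kernel. Theorem 7 then applies for every kernel and every sequence of scales, even if the sample points are chosen with knowledge of $f$. It also applies if product inference is replaced by minimum inference.

For $s\le2$, the triangular kernel on a regular grid gives multilinear interpolation, with error $O(k^{-s/d})$. So on these classes no nonnegative kernel improves on the triangle by more than a factor of order $(\log k)^{s/d}$.

**Example 2.** Let $d=1$ and $f\in\mathcal H^s$. The two rules with membership functions $1\pm f$ and consequents $\pm1$ reproduce $f$. For any $m>0$, replace each membership function $\mu$ by $1+k^m\mu$ and apply Lemma 1 with $\sigma=e^{-k}$. This gives $E_k(\chi_*)_p=O(k^{-m})$ for every finite $p$, using only two rules. Yet $E_k(\chi_*)_\infty\ge C^{-1}(k\log k)^{-s}$, even when all $k$ rules are used.

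**Example 3.** Some bound on the centers is necessary in Theorem 7. Following the idea of [11], list countably many finite tuples of positive continuous functions on $[0,1]$, dense among the nonnegative continuous tuples of each length. Place their members successively on the intervals $[2\nu,2\nu+1]$, and put zero elsewhere. Multiply each tuple by its own small constant, so that the resulting kernel is integrable.

With unrestricted centers, this kernel approximates uniformly the spline systems in the proof of Theorem 3. For $d\ge2$, its uniform rate is therefore $k^{-s/(d-1)}$.

## 6. Conclusion

For nonnegative kernels chosen before the target, and parameters satisfying (2) with $A$ large, we have found how much the shape of the if-part sets can improve worst-case approximation on Hölder balls. The gain is a logarithmic factor in the uniform norm, and one input variable in the mean.

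The extremal kernels mark limits and are not practical designs. The kernel $\chi_*$ needs centers with very many digits, and Theorem 8 uses distant centers and large consequents.

Three questions are not settled here: whether Theorem 7 holds with unbounded consequents, whether it holds when each rule has its own continuously adjustable width, and whether the logarithmic gain is possible with a common scale and all centers in $U$.
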